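# The Price of Gradient Noise in Unconstrained Online Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconstrained online optimization of a fixed sequence of linear losses whose gradients are observed with unbiased noise of magnitude $\sigma$. Jun and Orabona (COLT 2019) remarked that, in Euclidean space, the expected regret of gradient descent on such losses does not involve $\sigma$. We ask what noise costs in other norms, and find that the answer depends on parity. For gradients in $\ell_q$, $2\le q<\infty$, the noise is free exactly when $q$ is an even integer. For every other $q$, we determine the minimax regret up to logarithmic factors for all $1\le\sigma\le\sqrt T$. At moderate noise it is $\sigma^{(q\bmod 2)/q}\sqrt T$, polynomially below the usual $\sigma\sqrt T$. For general Banach spaces we prove a dichotomy. If the dual space has a separating polynomial, one algorithm attains the noise-free parameter-free rate at every noise level. Otherwise, large noise drives the minimax regret to its trivial value $T$.

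## 1 Introduction

This paper concerns unconstrained online linear optimization with noisy feedback. Before the game, an adversary fixes negative gradients $g_1,\dots,g_T$ of dual norm at most one. In round $t$, the learner plays a point $w_t$ of a Banach space $V$ and observes an unbiased estimate $\hat g_t$ of $g_t$. Its performance against a comparator $u$ is

$$
\mathbb E\,\mathrm{Regret}_T(u)=\mathbb E\sum_{t=1}^T\langle g_t,u-w_t\rangle .
$$

For convex losses and noise of magnitude $\sigma$, Jun and Orabona (2019) obtained expected regret $\tilde O(\|u\|(1+\sigma)\sqrt T)$ in 2-uniformly convex spaces, and proved that the factor $\sigma$ is necessary. Later work treats unknown symmetric noise (van der Hoeven, 2019), heavy tails (Zhang and Cutkosky, 2022; Aggarwal, 2026), and unknown gradient bounds (Cutkosky and Mhammedi, 2024). These guarantees all grow at least linearly with the noise level.

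Our starting point is a remark in Appendix A of Jun and Orabona (2019). The iterates of online gradient descent (OGD) are linear in the observations, so on linear losses the noise disappears from its expected regret. The argument works only for linear updates, whereas parameter-free and non-Euclidean algorithms are nonlinear. This raises a question: *in which spaces is noise free, and how much does it cost in the others?*

Consider first gradients in $\ell_q$ with $2\le q<\infty$, and let $r=q\bmod 2\in[0,2)$. If $r=0$, we show that the minimax regret against the unit ball is $\Theta(\sqrt T)$ for every $\sigma$. If $r>0$ and $1\le\sigma\le\sqrt T$, it is

$$
\tilde\Theta\Big(\sqrt T\,\big(\sigma^{r}+\sigma T^{1/q-1/2}\big)^{1/q}\Big).
$$

The first term dominates when $r\ge1$ or $\sigma\le T^{1/2-1/q}$. Thus the rates for $q=2,3,4,5$ are

$$
\sqrt T,\qquad \sigma^{1/3}\sqrt T,\qquad \sqrt T,\qquad \sigma^{1/5}\sqrt T .
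$$

The algorithm for $r>0$ is described in Section 4. For $2<q<4$ it is a coordinate-wise OGD whose step sizes *increase* with the observations.

The even exponents are explained by a classical notion. A continuous polynomial $P$ on a Banach space is *separating* if $P(0)=0$ and $\inf_{\|x\|=1}P(x)>0$ (Kurzweil, 1954; Fabian et al., 1989). In Section 5, we turn any separating polynomial on $V^\star$, convex or not, into an algorithm with expected regret

$$
O\Big(1+\|u\|\sqrt{T\ln(e+\|u\|T)}\Big)
$$

at every noise level. Section 6 shows that the condition is necessary and gives the lower bound for $\ell_q$. Section 7 records two consequences, and Section 8 lists open problems.

Several ingredients have precedents. Even exponents are exceptional in the estimation of $L_q$ norms (Lepski et al., 1999). Cesa-Bianchi et al. (2010) debias nonlinear online updates by multiplying several noisy copies of one instance, with bounds that depend on the noise variance. We see one copy per round and multiply observations from different rounds. Our estimate for these products follows Pisier (2000).

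## 2 Problem Definition and Preliminaries

**Notations.** Let $V\neq\{0\}$ be a real Banach space with dual $(V^\star,\|\cdot\|_\star)$. We write $x_{1:t}$ for $x_1,\dots,x_t$. For $V=\ell_p$ we assume $1<p\le2$ and write the dual exponent as

$$
q=k+r,\qquad k\ge2\text{ even},\quad 0\le r<2 .
$$

In statements about $\ell_p$, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $q$.

**Linear losses with noise.** The sequence $g_{1:T}$ is deterministic, with $\|g_t\|_\star\le1$. The learner observes $\hat g_t=g_t+\xi_t$, where $\mathbb E_t\xi_t=0$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\hat g_{1:t-1}]$. The law of $\xi_t$ is unknown and may depend on $g_{1:T}$ and on the past. The noise has *level* $\sigma$ if $\|\xi_t\|_\star\le\sigma$ almost surely. Define

$$
\mathcal R_T(V,\sigma)=\inf_{\text{learner}}\ \sup_{g_{1:T},\ \text{noise of level }\sigma}\ \sup_{\|u\|\le1}\mathbb E\,\mathrm{Regret}_T(u).
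$$

The learner knows $T$ and $\sigma$ and may play anywhere in $V$. An integrable randomized prediction can be replaced by its mean, so we consider deterministic learners. Playing zero gives $\mathcal R_T\le T$, and noiseless random signs give $\mathcal R_T=\Omega(\sqrt T)$. Our lower bounds use finitely supported noise, while our upper bounds need only moment conditions.

**Wealth that ignores noise.** Call $W:(V^\star)^T\to\mathbb R$ *multi-affine* if it is a constant plus a sum of bounded multilinear forms, each applied to distinct arguments.

**Lemma 1.** *If $W$ is multi-affine and $\mathbb E_t\|\xi_t\|_\star$ is bounded by a constant, then $\mathbb E_{s+1}W(\hat g_{1:T})=W(\hat g_{1:s},g_{s+1:T})$ for $0\le s\le T$.*

*Proof.* Products of distinct $\|\hat g_t\|_\star$ are integrable. Apply $\mathbb E_T,\dots,\mathbb E_{s+1}$ in turn. ∎

The next lemma bounds a power of the norm by a multi-affine function. Its proof is the inclusion–exclusion argument of Pisier (2000).

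**Lemma 2.** *Let $m$ be even and let $Q$ be a bounded $m$-linear form with $Q(x,\dots,x)\ge\|x\|_\star^m$. Set*

$$
U(x_{1:n})=\sum_{t_1,\dots,t_m\text{ distinct}}Q(x_{t_1},\dots,x_{t_m}).
$$

*There is $C_0>0$, depending only on $m$ and $\|Q\|$, such that*

$$
U(x_{1:n})\ge\frac12\Big\|\sum_t x_t\Big\|_\star^m-C_0\Big(\sum_t\|x_t\|_\star^2\Big)^{m/2}.
$$

*Proof.* Put $S=\sum_tx_t$ and $v=\sum_t\|x_t\|_\star^2$. Expand the indicator of distinctness as $\prod_{i<j}(1-\mathbf 1\{t_i=t_j\})$. The leading term gives $Q(S,\dots,S)$. Every other term sums over tuples that are constant on the blocks of a partition with $j\le m-2$ singletons. A singleton sums to $S$, and a block of size $l\ge2$ contributes at most $\sum_t\|x_t\|_\star^l\le v^{l/2}$. The term is therefore at most $\|Q\|\|S\|_\star^jv^{(m-j)/2}$ in absolute value. Young's inequality finishes the proof. ∎

## 3 Why the Usual Algorithms Pay

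A learner confined to the unit ball has regret $\Omega(\min\{T,\sigma\sqrt T\})$ even in one dimension, by the standard test between constant gradients of order $\pm\sigma/\sqrt T$. Any improvement must therefore use predictions that are large but correct on average.

Unprojected OGD does this. However, it pays for the Euclidean norm of the gradients, so its bound against the unit ball of $\ell_p^d$ is $d^{1/2-1/q}\sqrt T$.

Mirror descent removes the dimension through a nonlinear map, which introduces bias. For $q=4$ it cubes the cumulative observation in each coordinate. If that observation is a signal $S$ plus noise $N$, then

$$
\mathbb E(S+N)^3=S^3+3S\,\mathbb EN^2+\mathbb EN^3 .
$$

Deleting the products that repeat a round removes the dependence on the noise. No such repair is available for the map $\mathrm{sign}(S)|S|^{q-1}$ at other exponents.

## 4 A One-dimensional Betting Algorithm

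Assume $r>0$ and $\sigma\ge1$, and set

$$
\omega=T^{1/2-1/q},\qquad \Gamma=\sigma^r+\sigma/\omega,\qquad \kappa=\Gamma/\sigma^r .
$$

We want a wealth of order $|\sum_tg_t|^q$. Lemma 2 supplies the power $k$ without bias. We obtain the remaining power $r$ by starting new copies of that strategy whenever the observed scale grows. No copy is ever stopped, so each is unbiased given its starting time.

> **Algorithm 1.** Set $a_1=\dots=a_{k-1}=0$ and $H_0=0$. For $t=1,\dots,T$:
> 1. Bet $a_{k-1}$ and receive $x_t\in\mathbb R$.
> 2. For $j=k-1$ down to $2$, set $a_j\leftarrow a_j+a_{j-1}x_t$.
> 3. Set $a_1\leftarrow a_1+H_{t-1}^r\,x_t$.
> 4. Set $H_t=\max\{H_{t-1},\ |x_1+\dots+x_t|,\ \omega|x_t|\}$.

Its total gain on the observed outcomes is

$$
W=\sum_{t_1<\dots<t_k}H_{t_1-1}^r\,x_{t_1}\cdots x_{t_k}.\tag{1}
$$

The following wealth bound is proved in Appendix A.

**Lemma 3.** *Let $x_t=g_t+\xi_t\in\mathbb R$, where $g_t$ is deterministic, $\mathbb E_t\xi_t=0$, and $\mathbb E_t|\xi_t|^q$ is bounded. Put*

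$$
\lambda=\Big|\sum_tg_t\Big|,\qquad v=\sum_tg_t^2,\qquad Z=\max_t\Big|\sum_{s\le t}\xi_s\Big|+\omega\max_t|x_t| .
$$

*Then*

$$
\kappa\,\mathbb EW\ge c\lambda^q-C\kappa v^{k/2}\big(\lambda^r+v^{r/2}+\mathbb EZ^r\big)-C\Gamma\sigma^{-q}\,\mathbb EZ^q .
$$

Summing over coordinates gives a dimension-free guarantee, at $O(qd)$ operations per round in dimension $d$.

**Theorem 4.** *Let $r>0$, $\sigma\ge1$, and $\mathbb E_t\|\xi_t\|_q^q\le\sigma^q$. Put $R=\sqrt T\,\Gamma^{1/q}$. Run Algorithm 1 in each coordinate and multiply its bets by $\kappa R^{1-q}$. Then, for every $u\in\ell_p$,*

$$
\mathbb E\,\mathrm{Regret}_T(u)\le CR\,(1+\|u\|_p^p).
$$

*Proof.* The bet in coordinate $i$ is at most a multiple, independent of $i$, of $(\sum_t|\hat g_{t,i}|)^{q-1}$. Hence the predictions lie in $\ell_p$, and sums and expectations may be exchanged.

Hölder's inequality gives $\sum_iv_i^{q/2}\le T^{q/2}$. The Burkholder–Davis–Gundy inequality gives

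$$
\mathbb E\max_t\Big|\sum_{s\le t}\xi_{s,i}\Big|^q\le CT^{q/2-1}\sum_t\mathbb E|\xi_{t,i}|^q .
$$

Since $\omega^q=T^{q/2-1}$, it follows that $\sum_i\mathbb EZ_i^q\le C\sigma^qT^{q/2}$. Let $S=\sum_tg_t$. Summing Lemma 3 and using Hölder's inequality with exponents $q/k$ and $q/r$,

$$
\kappa\sum_i\mathbb EW_i\ \ge\ c\|S\|_q^q-C\kappa T^{k/2}\|S\|_q^r-C\Gamma T^{q/2}\ \overset{(a)}{\ge}\ \frac c2\|S\|_q^q-CR^q,
$$

where $(a)$ uses Young's inequality and $\kappa^{q/k}\le\kappa(2\sigma)^{r/k}\le2\Gamma$.

Because $\mathbb E\langle\hat g_t,w_t\rangle=\mathbb E\langle g_t,w_t\rangle$, the expected regret is at most $\|u\|_p\|S\|_q-\frac c2R^{1-q}\|S\|_q^q+CR$. Maximize over $\|S\|_q$. ∎

## 5 Banach Spaces in Which Noise Is Free

We now construct a multi-affine wealth that is nonnegative on the true gradients and grows exponentially in $\|\sum_tg_t\|_\star^2/T$. To get this growth from Lemma 2, we multiply wealths earned on disjoint random sets of rounds.

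**Theorem 5.** *Suppose $V^\star$ has a separating polynomial. There is a constant $K=K(V)$ such that, for every $T$ and $\tau>0$, one algorithm guarantees*

$$
\mathbb E\,\mathrm{Regret}_T(u)\le\tau+K\|u\|\sqrt{2T\Big(1+\ln\Big(1+\frac{K\|u\|\sqrt T}{\tau}\Big)\Big)}\qquad\text{for all }u\in V,
$$

*whenever $\mathbb E_t\|\xi_t\|_\star$ is bounded by some constant. The algorithm does not depend on that constant.*

*Proof.* Write the polynomial as $\sum_{j=1}^dP_j$, with $P_j$ homogeneous of degree $j$. Then $\sum_jP_j^{2d!/j}$ is homogeneous of even degree $m=2d!$ and bounded away from zero on the unit sphere. Rescaling it gives a form $Q$ as in Lemma 2.

Composing $Q(x,\dots,x)$ with a smooth cutoff gives a nonzero function with bounded support and Lipschitz derivative. A Banach space carrying such a function is superreflexive (Deville et al., 1993, Section V.3). We may therefore identify $V^{\star\star}$ with $V$.

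Fix $j\le T$ and let $n=\lfloor T/j\rfloor\ge T/(2j)$. Draw disjoint sets $I_1,\dots,I_j$ of $n$ rounds each, uniformly at random. Define

$$
Z_I(x)=1+\frac{U((x_t)_{t\in I})}{2C_0n^{m/2}},\qquad
W_j=\mathbb E_{I_{1:j}}\prod_{i=1}^jZ_{I_i},\qquad
W=\tau\Big(2^{-T}+\sum_{j=1}^T2^{-j}W_j\Big).
$$

Disjointness makes $W$ multi-affine, and $W(0)=\tau$. The algorithm plays the point $w_t$ defined by

$$
\langle x,w_t\rangle=W(\hat g_{1:t-1},x,0,\dots,0)-W(\hat g_{1:t-1},0,\dots,0).
$$

By telescoping and Lemma 1, its expected gain is $W(g_{1:T})-\tau$.

By Lemma 2,

$$
Z_I(g)\ge\frac12+\frac{\|\sum_{t\in I}g_t\|_\star^m}{4C_0n^{m/2}},
$$

so every $W_j(g)$ is nonnegative. Let $S=\sum_tg_t$, suppose $\|S\|_\star\ge K\sqrt{jT}$, and take a unit vector $z$ with $\langle S,z\rangle=\|S\|_\star$. The variable $\sum_{t\in I_i}\langle g_t,z\rangle$ has mean at least $K\sqrt{n/2}$ and variance at most $n$. By Chebyshev's inequality, it is at least $(K/\sqrt2-2)\sqrt n$ with probability at least $3/4$. For $K$ large enough in terms of $m$ and $C_0$, this gives $\mathbb E\ln Z_{I_i}(g)\ge2$. Jensen's inequality then gives $W_j(g)\ge e^{2j}$.

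Put $y=\|S\|_\star/(K\sqrt T)$. Choosing $j=\lfloor y^2\rfloor\le T$, we obtain

$$
W(g)\ge0\quad\text{always},\qquad W(g)\ge\tau e^{y^2-1}\quad\text{if }y\ge1 .\tag{2}
$$

With $a=K\|u\|\sqrt T$, the expected regret is at most $\tau+ay-W(g)$. Let $y_0^2=2+2\ln(1+a/\tau)$. If $y\le y_0$, the regret is at most $\tau+ay_0$. If $y>y_0$, then $W(g)\ge\tau ye^{y^2/2-1}\ge ay$, and the regret is at most $\tau$. ∎

This is the optimal parameter-free rate for noiseless gradients in one dimension (Orabona, 2013; McMahan and Orabona, 2014). The theorem covers Hilbert spaces, and gradients in $\ell_q$, $L_q$, or the Schatten class $S_q$ for even $q$. In these examples $K$ depends only on $q$. We make no claim about the running time of this algorithm.

## 6 Lower Bounds

We first show that the hypothesis of Theorem 5 is needed for any nontrivial guarantee that is uniform in $\sigma$.

**Theorem 6.** *If $V^\star$ has no separating polynomial, then $\sup_\sigma\mathcal R_T(V,\sigma)=T$ for every $T$.*

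*Proof.* Suppose $\sup_\sigma\mathcal R_T(V,\sigma)<R<T$. Let $E\subset V^\star$ be a finite-dimensional subspace. Choose a basis $e_1,\dots,e_d$ whose coordinate functionals $e_i^*$ have norm at most one. For gradients in $E$, let the oracle return $\pm de_i$ with probability $(1\pm e_i^*(g_t))/(2d)$, independently across rounds. This noise is unbiased and bounded, so some learner has regret at most $R$ against it.

The probabilities are affine in $g_t$. Hence that learner's expected gain $\Phi(g_{1:T})$ is multi-affine on $E^T$, and

$$
\Phi(0)=0,\qquad \Phi(g_{1:T})\ge\Big\|\sum_tg_t\Big\|_\star-R\quad\text{whenever all }\|g_t\|_\star\le1 .
$$

The average of $\Phi(\pm g_1,\dots,\pm g_T)$ over all signs is zero, so $|\Phi|\le2^TR$ on these sequences.

Thus $P_E(x)=\Phi(x,\dots,x)$ has degree at most $T$, vanishes at zero, and lies in $[T-R,\,2^TR]$ on the unit sphere of $E$. It is also bounded by $2^TR$ on the unit ball. By interpolation and polarization, the symmetric multilinear forms of its homogeneous parts are bounded independently of $E$.

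Take pointwise limits of these forms along an ultrafilter containing all the sets $\{E:E\supseteq E_0\}$. The limits define a continuous polynomial on $V^\star$ that vanishes at zero and is at least $T-R$ on the unit sphere. This is a contradiction. ∎

The next theorem shows that Theorem 4 has the right exponents.

**Theorem 7.** *Let $r>0$, $T\ge2$, and $1\le\sigma\le T^{1/r}$. Then*

$$
\mathcal R_T(\ell_p,\sigma)\ge\frac{c}{(\ln T)^C}\min\big\{T,\ \sqrt T\,\Gamma^{1/q}\big\}.
$$

A testing argument does not suffice here, because an unconstrained learner can multiply any small advantage by a huge bet. The proof, in Appendix B, first uses duality to reduce to one coordinate. It then lets the adversary raise the noise in the middle of the game, on an event of its choice. This forces the terms of degree above $q$ in the expected wealth to be small. The terms of degree below $q$ are limited by gradients with random signs.

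Combining the bounds gives the minimax rate. Since $r<2$, the range below contains every $1\le\sigma\le\sqrt T$.

**Corollary 8.** *If $q$ is an even integer, then $\mathcal R_T(\ell_p,\sigma)=\Theta(\sqrt T)$ uniformly in $\sigma$. Otherwise, for $1\le\sigma\le T^{1/r}$ and up to powers of $\ln T$,*

$$
\mathcal R_T(\ell_p,\sigma)=\tilde\Theta\Big(\min\Big\{T,\ \sqrt T\big(\sigma^r+\sigma T^{1/q-1/2}\big)^{1/q}\Big\}\Big).
$$

## 7 Applications

### 7.1 Local Privacy at No Cost in Expected Regret

Let $q$ be even and let $g_t$ lie in the unit ball of $\ell_q^d$. Add independent noise with density proportional to $\exp(-\frac\varepsilon2\|z\|_q)$. Two gradients differ by at most $2$ in norm, so this mechanism is $\varepsilon$-locally differentially private. Theorem 5 applies, and its bound involves neither $\varepsilon$ nor $d$. Privacy still affects the fluctuations of the regret, which can be very large.

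### 7.2 Concentration without the Martingale Property

Suppose $V^\star$ has a separating polynomial. Let $Y_1,\dots,Y_T$ be random vectors in its unit ball such that every bounded multilinear form in one or more distinct $Y_t$ has mean zero. The wealth of Section 5 then satisfies $\mathbb EW(Y_{1:T})=\tau$. By (2) and Markov's inequality, for $0<\delta<1$,

$$
\mathbb P\Big(\Big\|\sum_tY_t\Big\|_\star\ge K\sqrt{T\ln(e/\delta)}\Big)\le\delta .
$$

This is a vector version of the inequality of Azuma (1967) for multiplicative systems.

## 8 Conclusion and Future Work

For fixed linear losses, noise is free exactly when the gradient space has a separating polynomial. In $\ell_q$, its price is governed by $q\bmod 2$.

Several questions remain open. First, the bounds of Corollary 8 differ by logarithmic factors, and we have not matched them in general for $\sigma>T^{1/r}$. Second, the dimension of our hard instances depends on $T$ and $\sigma$, and the rate in a given dimension is not determined. Third, Theorem 4 needs $\sigma$ as input and scales as $\|u\|_p^p$, so a parameter-free version would be of interest. Finally, Theorem 7 uses noise that depends on the past. Independent noise may be cheaper.

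## References

- V. Aggarwal. Parameter-free dynamic regret under heavy-tailed noise. arXiv:2607.27073, 2026.
- K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Math. J.*, 1967.
- N. Cesa-Bianchi, S. Shalev-Shwartz, and O. Shamir. Online learning of noisy data with kernels. *COLT*, 2010.
- A. Cutkosky and Z. Mhammedi. Fully unconstrained online learning. arXiv:2405.20540, 2024.
- R. Deville, G. Godefroy, and V. Zizler. *Smoothness and Renormings in Banach Spaces*. Longman, 1993.
- M. Fabian, D. Preiss, J. Whitfield, and V. Zizler. Separating polynomials on Banach spaces. *Quart. J. Math.*, 1989.
- K.-S. Jun and F. Orabona. Parameter-free online convex optimization with sub-exponential noise. *COLT*, 2019.
- J. Kurzweil. On approximation in real Banach spaces. *Studia Math.*, 1954.
- O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
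- H. B. McMahan and F. Orabona. Unconstrained online linear learning in Hilbert spaces: Minimax algorithms and normal approximations. *COLT*, 2014.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- F. Orabona. Dimension-free exponentiated gradient. *NIPS*, 2013.
- G. Pisier. An inequality for $p$-orthogonal sums in non-commutative $L_p$. *Illinois J. Math.*, 2000.
- Th. M. Rassias. On the stability of the linear mapping in Banach spaces. *Proc. Amer. Math. Soc.*, 1978.
- D. van der Hoeven. User-specified local differential privacy in unconstrained adaptive online learning. *NeurIPS*, 2019.
- J. Zhang and A. Cutkosky. Parameter-free regret in high probability with heavy tails. *NeurIPS*, 2022.

# Appendices

## A Proof of Lemma 3

Let $S_s$, $X_s$, and $N_s=X_s-S_s$ be the partial sums of $g_t$, $x_t$, and $\xi_t$. Put $d_s=H_s^r-H_{s-1}^r\ge0$. Let $U$ be the function of Lemma 2 for the product of $k$ real numbers. By (1), $k!\,W=\sum_sd_sU(x_{s+1:T})$. Lemmas 1 and 2 give

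$$
k!\,\mathbb EW\ge\mathbb E\sum_sd_s\Big(\tfrac12|S_T-S_s|^k-C_0v^{k/2}\Big).
$$

If $d_s>0$, then $H_s=\max\{|X_s|,\omega|x_s|\}\le|S_T-S_s|+\lambda+Z$. Hence the $d_s$ of the rounds with $\frac14|S_T-S_s|^k<C_0v^{k/2}$ sum to at most $(C\sqrt v+\lambda+Z)^r$. Therefore

$$
k!\,\mathbb EW\ge\tfrac14\mathbb E\sum_sd_s|S_T-S_s|^k-Cv^{k/2}\big(\lambda^r+v^{r/2}+\mathbb EZ^r\big).\tag{3}
$$

If $\lambda\le4\sqrt v$, the lemma follows by dropping the first term, since $\kappa\ge1$.

Otherwise, let $s_0$ be the first round with $|S_{s_0}|\ge\lambda/4$. Since $|g_t|\le\sqrt v<\lambda/4$, we have $|S_s|\le\lambda/2$ for $s\le s_0$. The first term of (3) is then at least $c\lambda^kh$, where $h=\mathbb EH_{s_0}^r$. It remains to show

$$
\lambda^q\le C\big(\kappa\lambda^kh+\Gamma\sigma^{-q}\,\mathbb EZ^q\big).\tag{4}
$$

Let $\nu$ be the first round with $|X_\nu|\ge\lambda/8$, or $\infty$ if there is none. Put $\pi=\mathbb P(\nu\le s_0)$ and $Y=|x_\nu|\mathbf 1\{\nu\le s_0\}$. On $\{\nu>s_0\}$, the variable $N_{s_0}$ has the sign of $-S_{s_0}$ and magnitude at least $\lambda/8$. On $\{\nu\le s_0\}$, we have $|N_\nu|\le Y+5\lambda/8$. Optional stopping gives $\mathbb EN_{\nu\wedge s_0}=0$, so

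$$
(1-\pi)\lambda/8\le\mathbb EY+5\pi\lambda/8 .
$$

**Case 1:** $\pi\ge1/12$. Then $h\ge(\lambda/8)^r/12$, which gives (4).

**Case 2:** $\pi<1/12$. Then $\mathbb EY\ge\lambda/16$. Also $h\ge\omega^r\mathbb EY^r$. For $r\ge1$, Jensen's inequality and $\omega\ge1$ give (4). For $r<1$, split according to whether $Y\le\lambda\sigma/\omega$:

$$
\frac{\lambda^q}{16}\le\lambda^{q-1}\mathbb EY
\le\Big(\frac\sigma\omega\Big)^{1-r}\lambda^k\,\mathbb EY^r+\Big(\frac\sigma\omega\Big)^{1-q}\mathbb EY^q
\le\frac{\sigma^{1-r}}\omega\lambda^kh+\frac{\sigma^{1-q}}\omega\mathbb EZ^q .
$$

Since $\sigma/\omega\le\Gamma$, this gives (4). ∎

## B Proof of Theorem 7

Put $n=\lfloor T/2\rfloor$ and $L=\ln n$. We may assume that $n$ is large in terms of $q$, because the bound $\mathcal R_T=\Omega(\sqrt T)$ covers the remaining horizons. Note that $\sigma^r\le3n$, so $\sigma\le n^{O(1)}$.

### B.1 Reduction to one coordinate

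A *scalar instance* consists of $g\in\mathbb Q^n$ and a random $x\in\mathbb Q^n$ with $\mathbb E[x_t\mid x_{1:t-1}]=g_t$. We require $x$ to have finite support and rational probabilities. The cost of the instance is

$$
\mathrm{cost}=\frac1n\sum_t\big(|g_t|^q+\sigma^{-q}\,\mathbb E|x_t|^q\big).
$$

For functions $w_t:\mathbb Q^{t-1}\to\mathbb R$, write $W_t(x)=\sum_{s\le t}x_sw_s(x_{1:s-1})$.

**Lemma 9.** *If $A\ge(2\mathcal R_T(\ell_p,\sigma))^q$, there are functions $w_t$ such that every scalar instance satisfies*

$$
\mathbb EW_n(x)\ge\Big|\sum_tg_t\Big|^q-A\cdot\mathrm{cost}.\tag{5}
$$

*Moreover, for all $t$ and $x\in\mathbb Q^n$,*

$$
|W_t(x)|\le2A(2n\|x\|_\infty)^q.\tag{6}
$$

*Proof.* Fix $x\ne0$, and put $B=\|x\|_\infty$ and $Y=\max_t|W_t(x)|$. Applying (5) to the noiseless instances $(x_{1:t-1},\pm2nB,0,\dots,0)$ gives

$$
2nB\,|w_t(x_{1:t-1})|\le Y+2A(2nB)^q .
$$

Since $Y\le nB\max_t|w_t(x_{1:t-1})|$, this implies (6). It also shows that finitely many of the inequalities (5) bound any given value of $w_t$. There are countably many instances and values. By a diagonal argument, it suffices to satisfy each finite subfamily of (5).

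Suppose a finite subfamily is infeasible. Farkas' lemma gives a mixture of its instances in which the coefficient of every value of every $w_t$ vanishes, and

$$
\mathbb E\Big|\sum_tg_t\Big|^q>A\bar c,
$$

where $\bar c>0$ is the average cost. The vanishing conditions have rational coefficients, so the weights can be taken rational. In the mixture,

$$
\mathbb E[x_t\mid g,x_{1:t-1}]=g_t,\qquad \mathbb E[g_t\mid x_{1:t-1}]=\mathbb E[x_t\mid x_{1:t-1}]=0.\tag{7}
$$

Delay both sequences by one independent uniform shift in $\{0,\dots,n-1\}$, and pad them with zeros to length $T$. This preserves (7), and now every round satisfies $\mathbb E|g_t|^q\le\bar c$ and $\mathbb E|x_t|^q\le\sigma^q\bar c$.

Represent the law of $(g,x)$ by a list of $d$ equally likely outcomes. Assign them to $d$ coordinates by a uniform random permutation, and multiply by $\frac12(d\bar c)^{-1/q}$. For every permutation, the resulting gradients and observations satisfy

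$$
\|g_t\|_q\le\tfrac12,\qquad\|\hat g_t\|_q\le\tfrac\sigma2,\qquad\Big\|\sum_tg_t\Big\|_q>\tfrac12A^{1/q}.
$$

Given all gradients and the past observations, the outcome in a coordinate is uniform among the listed outcomes that match its data. By the first identity of (7), each fixed gradient sequence is therefore observed with unbiased noise of level $\sigma$.

The same argument, conditioning only on past observations, gives $\mathbb E[g_t\mid\hat g_{1:t-1}]=0$. Every learner thus has average gain zero. Hence $\mathcal R_T(\ell_p,\sigma)>\frac12A^{1/q}$, a contradiction. ∎

### B.2 Polynomial estimates

From now on, $\epsilon$ is uniform on $\{\pm1\}^n$. The first estimate is the Hölder argument behind the level-$k$ inequalities of Boolean analysis (O'Donnell, 2014).

**Lemma 10.** *Let $z_t$ be complex functions of $\epsilon_{1:t-1}$ with $\sum_t\max|z_t|^2\le4/L$. If $\mathbb E|f(\epsilon)|\le u$ and $\max|f|\le n^Ku$, then*

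$$
\Big|\mathbb E\Big[f\prod_t(1+z_t\epsilon_t)\Big]\Big|\le e^{K+4}u .
$$

*Proof.* From $|1+z\epsilon_t|^2\le\exp(2\epsilon_t\operatorname{Re}z+|z|^2)$ we get $\mathbb E|1+z\epsilon_t|^L\le e^{L^2|z|^2}$. Conditioning successively, the product has $L$-norm at most $e^4$. Also $\|f\|_{L/(L-1)}\le\|f\|_1^{1-1/L}\|f\|_\infty^{1/L}\le e^Ku$. Apply Hölder's inequality. ∎

We also use Markov's inequality for polynomials. If a real polynomial $\phi(s)=\sum_j\phi_js^j$ has degree at most $D$ and $|\phi|\le H$ on $[-1,1]$, then $|\phi^{(j)}|\le D^{2j}H$ there. Taylor's formula gives two consequences. First, $|\phi(s)|\le eH$ for $|s|\le1+D^{-2}$. Second, if also $\phi\ge-a$ on $[-1,1]$, then for $0<s\le1$,

$$
|\phi_{k+1}|s^{k+1}\le a+\sum_{j\le k}|\phi_j|s^j+D^{2k+4}Hs^{k+2}.\tag{8}
$$

To see (8), evaluate $\phi$ at whichever of $\pm s$ makes the term of degree $k+1$ nonpositive. This step uses that $k$ is even.

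For a polynomial $P$ on $\mathbb R^n$, let $P^{t,j}$ be its part of degree exactly $j$ in the variables with index greater than $t$. In particular, $P^{0,j}$ is its homogeneous part of degree $j$.

**Lemma 11.** *Let $P$ be real and multi-affine of degree at most $D$, let $\mathcal E$ be a centered axis-parallel ellipsoid, and let $l\ge1$. If $|P^{t,l}|\le H$ on $\mathcal E$ for all $t<n$, then on $\mathcal E$,*

$$
\Big|\sum_{j>l}P^{0,j}\Big|\le eD^6\lceil\log_2n\rceil H .
$$

*Proof.* Rescale so that $\mathcal E$ is the unit ball. Then $|P^{t,l}|\le eH$ on the ball of radius $1+D^{-2}$.

Bisect $\{1,\dots,n\}$ recursively into intervals $I=I_-\cup I_+$. Assign each monomial of degree above $l$ to the unique $I$ whose halves separate its $(l+1)$-th and $l$-th largest indices. With $t=\max I_-$, the monomials assigned to $I$ are exactly those of $P^{t,l}$ that contain a variable from each half.

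Fix $g\in\mathcal E$ whose restriction $g_I$ is nonzero, since otherwise these monomials vanish. Let $h(a,b)$ be $P^{t,l}$ evaluated at $g$ with $g_{I_-}$ multiplied by $a$ and $g_{I_+}$ by $b$. The contribution of $I$ is

$$
h(1,1)-h(1,0)-h(0,1)+h(0,0).
$$

We have $|h|\le eH$ for $|a|,|b|\le J$, where $J^2=1+D^{-2}\|g_I\|_2^{-2}$. Markov's inequality in each variable gives

$$
|\partial_a\partial_bh|\le eHD^4/J^2\le eHD^6\|g_I\|_2^2,
$$

which bounds the contribution. At each depth of the bisection, the values $\|g_I\|_2^2$ sum to at most one. ∎

### B.3 The term $\sigma^r$

Suppose Lemma 9 applies with $A=\delta\sigma^rn^{q/2}$, where $1/n\le\delta\le1$. We show that $\delta\ge L^{-C}$. In this subsection, $\lesssim$ hides a factor $L^{O(1)}$.

A *schedule* $b$ is a sequence of positive integers $b_t=b_t(\epsilon_{1:t-1})$. Put $\beta_t=\min_\epsilon b_t$ and $B=B(b)=\max_{t,\epsilon}b_t$. Define

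$$
f_b=n^{-q/2}W_n(b_1\epsilon_1,\dots,b_n\epsilon_n),\qquad
\Lambda_b(g)=\prod_t\Big(1+\frac{g_t\epsilon_t}{b_t}\Big),\qquad
F_b(g)=\mathbb E[f_b\Lambda_b(g)] .
$$

The function $F_b$ is multi-affine with $F_b(0)=0$, and $|f_b|\le n^{O(1)}B^q$ by (6).

When $|g_t|\le\beta_t$ for all $t$, the function $\Lambda_b(g)$ is a density under which $b_t\epsilon_t$ has conditional mean $g_t$. So (5) applies to rational $g$, and by continuity to real $g$. On the ellipsoid

$$
\mathcal E_b=\Big\{g\in\mathbb R^n:\sum_t|g_t|^2/\beta_t^2\le1/L\Big\},
$$

we have $\sum_t|g_t|^q\le B^q$. Using $\sigma^r\le3n$, we obtain

$$
F_b(g)\ge n^{-q/2}\Big|\sum_tg_t\Big|^q-4\delta B^q\qquad(g\in\mathcal E_b).\tag{9}
$$

For complex $g$ satisfying the inequality that defines $\mathcal E_b$, Lemma 10 gives $|F_b(\zeta g)|\le n^{O(1)}B^q$ for $|\zeta|\le2$. By Cauchy's estimate, $|F_b^{0,j}(g)|\le2^{-j}n^{O(1)}B^q$. Hence there is $D=O(L)$, at least $k+2$ and independent of $b$, such that the truncation $P_b$ of $F_b$ to degree $D$ is within $\delta B^q$ of $F_b$ at all these $g$.

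Write $g_{\le t}$ and $g_{>t}$ for $g$ with the other entries set to zero. Cauchy's estimate along $g_{\le t}+\zeta g_{>t}$ now gives

$$
|F_b-P_b|\le\delta B^q\quad\text{and}\quad|F_b^{t,j}-P_b^{t,j}|\le\delta B^q\qquad\text{on }\mathcal E_b .\tag{10}
$$

Define

$$
M=\sup_b\ \sup_{g\in\mathcal E_b}\frac{|P_b(g)|}{B(b)^q},
$$

which is finite by the bounds above. We will bound $M$ in terms of itself. Let $N\in[2,n]$ be an integer, chosen later, and put

$$
\eta=\delta N^{C_1}+M/N,\qquad C_1=q+(q+1)(k+1),\qquad\gamma=1-r/2\in(0,1).
$$

The hidden factors below do not depend on $N$.

**Step 1: low degrees are small.** We claim that for every schedule, every $g\in\mathcal E_b$, and every $j\le k+1$,

$$
|F_b^{0,j}(g)|\lesssim(B/N)^q\,\eta .\tag{11}
$$

The function $f(\epsilon)=F_b((\beta_t\epsilon_t/\sigma)_t)$ has mean zero, and (5) gives $f\ge-2\delta\sigma^{-k}B^q$. So $\mathbb E|f|\le u:=4\delta\sigma^{-k}B^q$, while $\max|f|\le n^{O(1)}u$. Since $F_b$ is multi-affine,

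$$
F_b(\zeta g/\sigma)=\mathbb E\Big[f\prod_t\big(1+\zeta g_t\epsilon_t/\beta_t\big)\Big].
$$

By Lemma 10, this is $O(u)$ for $|\zeta|\le1$. Cauchy's estimate gives $|F_b^{0,j}(g)|\le C\sigma^ju\le C\delta B^q$ for $j\le k$.

For $j=k+1$, apply (8) to $\phi(s)=P_b(sg)$. By (9) and (10) we may take $a=5\delta B^q$ and $H=MB^q$. This yields

$$
|F_b^{0,k+1}(g)|\lesssim B^q\big(\delta s^{-k-1}+sM\big).
$$

Choosing $s=N^{-q-1}$ proves (11).

**Step 2: raising the noise barely changes the terms of low degree in the future.** Fix $b$, $g\in\mathcal E_b$, and $t<n$. Put $y=g_{>t}$. Let $b'$ agree with $b$ up to round $t$ and equal $NB$ afterwards. We claim that

$$
|P_b^{t,j}(g)-P_{b'}^{t,j}(g)|\lesssim B^q\eta\qquad(j\le k+1).\tag{12}
$$

Let $\Delta(\epsilon_{1:t})$ be the coefficient of $\zeta^j$ in

$$
\mathbb E\big[f_b\Lambda_b(\zeta y)-f_{b'}\Lambda_{b'}(\zeta y)\,\big|\,\epsilon_{1:t}\big].
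$$

Let $b^+$ follow $b$ on the event $\{\Delta>0\}$ and $b'$ on its complement, and let $b^-$ do the opposite. Both are schedules, because $b$ and $b'$ agree up to round $t$. Both are bounded by $NB$, and both of their ellipsoids contain $y$. By (11),

$$
\mathbb E|\Delta|=F_{b^+}^{0,j}(y)-F_{b^-}^{0,j}(y)\lesssim B^q\eta .
$$

On the other hand,

$$
F_b^{t,j}(g)-F_{b'}^{t,j}(g)=\mathbb E[\Delta\,\Lambda_b(g_{\le t})].
$$

We have $\max|\Delta|\le n^{O(1)}B^q$ and $\eta\ge1/n$. So Lemma 10 and (10) prove (12).

**Step 3: under the higher noise, degree $k+1$ is small.** For $|s|\le1$, the point $g_{\le t}+Nsy$ belongs to $\mathcal E_{b'}$. Hence the polynomial $\phi(s)=P_{b'}(g_{\le t}+Nsy)$ satisfies

$$
|\phi|\le(NB)^qM\quad\text{and}\quad\phi\ge-5\delta(NB)^q\qquad\text{on }[-1,1].
$$

Its coefficients are $\phi_j=N^jP_{b'}^{t,j}(g)$.

Markov's inequality for $s\mapsto P_b(g_{\le t}+sy)$, combined with (12), gives $|P_{b'}^{t,j}(g)|\lesssim B^q(M+\eta)$ for $j\le k$. Apply (8) with $s=N^{\gamma-1}$. Since $q+(\gamma-1)(k+2)=\gamma k$, we get

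$$
N^{\gamma(k+1)}\,|P_{b'}^{t,k+1}(g)|\lesssim B^qN^{\gamma k}(M+\eta).
$$

Using (12) once more,

$$
|P_b^{t,k+1}(g)|\lesssim B^q\big(\eta+N^{-\gamma}M\big).\tag{13}
$$

**Step 4: conclusion.** Inequality (11) bounds the part of $P_b$ of degree at most $k+1$. Inequality (13) and Lemma 11 bound the rest. Taking the supremum over schedules, there is $C_2=C_2(q)$ with

$$
M\le L^{C_2}\big(\delta N^{C_1}+N^{-\gamma}M\big).
$$

Choose $N=\lceil(2L^{C_2})^{1/\gamma}\rceil$, which is at most $n$ for large $n$. Then $M\le L^{O(1)}\delta$.

Finally, take $b\equiv1$ and $g_t=(nL)^{-1/2}$ in (9). With (10), this gives $M\ge L^{-q/2}-5\delta$. Hence $\delta\ge L^{-C}$.

Now let $\delta=\max\{1/n,\ (2\mathcal R_T)^q/(\sigma^rn^{q/2})\}$. Either $\delta>1$, or the argument above gives $\delta\ge L^{-C}>1/n$. In both cases,

$$
\mathcal R_T(\ell_p,\sigma)^q\ge cL^{-C}\sigma^rT^{q/2}.\tag{14}
$$

For $r\ge1$ we have $\Gamma\le2\sigma^r$, so (14) proves the theorem.

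### B.4 The term $\sigma/\omega$

Let $0<r<1$, and apply Lemma 9 with $A=(2\mathcal R_T(\ell_p,\sigma))^q$. The adversary will show only zeros until a rare large jump. We first bound what the learner can gain after such a jump.

Choose rationals $\alpha$ and $\rho$ with

$$
\sigma n^{1/q}\le\alpha\le2\sigma n^{1/q},\qquad\tfrac12(nL)^{-1/2}\le\rho\le(nL)^{-1/2}.
$$

Fix a round $t$. For a rational $a\ne0$, let $x^a=(0,\dots,0,\alpha a,|a|\epsilon_{t+1},\dots,|a|\epsilon_n)$, with the jump in round $t$. Define

$$
\Phi_a(y)=\mathbb E\Big[\big(W_n(x^a)-W_t(x^a)\big)\prod_{s>t}\Big(1+\frac{y_s\epsilon_s}{|a|}\Big)\Big].
$$

This is the expected gain after the jump when the remaining gradients are $y$. Since $\Phi_a(0)=0$, we may write

$$
\Phi_a(\rho\zeta,\dots,\rho\zeta)=a\sum_{j\ge1}\psi_j(a)\zeta^j .
$$

By (6), Lemma 10, and Cauchy's estimate on $|\zeta|\le|a|$,

$$
|\psi_j(a)|\le n^{O(1)}A|a|^{q-1-j}.\tag{15}
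$$

Consider the instance with zero gradients up to round $t$ and gradients $y_s\in\{\pm|a|\}$ afterwards. With probability $2/3$ it jumps by $\alpha a$ and continues with observations $\pm|a|$. Otherwise it jumps by $-2\alpha a$ and continues with observations $\pm2|a|$. Its cost is at most $C|a|^q$, and $\mathbb EW_t=0$.

By (5), the multi-affine function $\frac23\Phi_a+\frac13\Phi_{-2a}$ is therefore at least $-CA|a|^q$ at all these $y$. Its mean over them is zero, and its absolute value is at most $n^{O(1)}A|a|^q$. As in Step 1, Lemma 10 bounds it by $CA|a|^q$ at $(\rho\zeta,\dots,\rho\zeta)$ for $|\zeta|\le|a|$. Cauchy's estimate gives

$$
|\psi_j(a)-\psi_j(-2a)|\le CA|a|^{q-1-j}.\tag{16}
$$

We now telescope, as in the stability theory of additive maps (Rassias, 1978). Since $q$ is not an integer, $|q-1-j|\ge\min\{r,1-r\}$ for every $j$. If $q-1-j<0$, sum (16) along $a,-2a,4a,\dots$. If $q-1-j>0$, sum it along $a,-a/2,a/4,\dots$. In both cases the endpoint term tends to zero by (15), and the series is geometric. Hence $|\psi_j(\pm1)|\le CA$ uniformly in $j$ and $t$. With $\theta=\rho/2$, we conclude that

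$$
|\Phi_a(a\theta,\dots,a\theta)|\le CA\qquad(a=\pm1).\tag{17}
$$

For $a=\pm1$, take the constant gradients $g_t=a\theta$. Until a jump occurs, the observation is $a\alpha$ with probability $\theta/\alpha$ and zero otherwise. After the jump, it is $\pm1$ with mean $a\theta$. A jump occurs with probability at most $n\theta/\alpha$, so the cost is at most $\theta^q+Cn\theta/\alpha$.

Average (5) over $a=\pm1$. The gains in the round of the jump cancel, and (17) bounds the later gains. Thus

$$
(n\theta)^q\le CA\big(\theta^q+n\theta/\alpha\big).
$$

Since $n\theta$ is of order $\sqrt{n/L}$, this gives

$$
A\ge c\min\big\{n^q,\ \alpha(n\theta)^{q-1}\big\}\ge cL^{-C}\min\big\{T^q,\ T^{q/2}\sigma/\omega\big\}.
$$

Together with (14), this proves Theorem 7. ∎
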